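\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{enumitem}\setlist[enumerate]{label={\rm(\roman*)}}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\md}{mid}
\newcommand{\indi}[1]{\mathbf{1}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\tau^{\cP}}
\newcommand{\htau}{{\hat\tau}}

\begin{document}
\title{\textbf{A Short Proof of the Riedel--Steg Theorem on Preemption Equilibria}}
\author{Claude}
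\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Riedel and Steg construct a subgame-perfect equilibrium in extended mixed strategies for a class of two-player stochastic timing games: leader and follower payoffs are continuous, leader payoffs are submartingales up to and including time infinity, and stopping together is no better than following. We give a short, self-contained proof of their theorem, under their standing regularity assumptions, for their strategies and against all deviations they admit. In subgames starting inside the preemption region, all strategies earn the same payoff against the opponent's equilibrium strategy. In the other subgames, each player earns as much as if he were guaranteed the lead. One elementary inequality for upper and lower limits handles the tie-breaking rule in both cases, without computing the limit outcomes.

\smallskip\noindent
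\emph{JEL subject classification:} C61, C73

\noindent
\emph{MSC2010 subject classification:} 60G40, 91A25, 91A55

\noindent
\emph{Keywords:} timing games, preemption, extended mixed strategies, subgame-perfect equilibrium, submartingales

\section{Introduction}\label{sec:intro}

This note aims to simplify the proof of the main result of \citet{RS14}, their Theorem~3.3.\footnote{The work was published as \citet{RS17}. All statement numbers and all comments on proofs refer to the 2014 preprint. We have not compared the text of the journal version.}
Two players decide when to stop, and stopping together is no better for either than following. The theorem concerns games with continuous leader and follower payoffs, where the leader payoffs are submartingales on $[0,\infty]$. It provides explicit strategies under which both players wait for the \emph{preemption region}, where both strictly prefer to lead, and it asserts that these strategies form a subgame-perfect equilibrium.

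The difficulty lies in the rule for ties. Each player has an auxiliary process of stopping probabilities, and the outcome of a tie may depend on the right-hand limits of these processes. The limits need not exist, in which case the rule averages an upper and a lower limit. The original proof has three layers. It first determines the value of a best reply when the opponent's auxiliary process starts to be positive. It then checks, for each configuration of payoffs in the preemption region and on its boundary, that the proposed strategies attain this value (Proposition~3.1 there). Finally it splices an arbitrary deviation with the equilibrium continuation and reduces the result to an optimal stopping problem.

We replace the best-reply analysis and the splicing by two pathwise bounds. When the preemption region is reached, leading is the best possible outcome, so no strategy earns more than the leader payoff there. The proposed strategy earns at least the follower payoff, because it never attempts to stop when following is better. On the boundary of the region the two bounds coincide for at least one player. If they differ for the other player, the strategies make him the leader. The tie-breaking rule respects both bounds because of the inequality
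\begin{equation}\label{mid}
\liminf(X+Y)\le\md X+\md Y\le\limsup(X+Y)
\end{equation}
for bounded functions, where $\md:=\frac12(\liminf+\limsup)$. The same inequality gives indifference inside the region. The argument never asks whether the auxiliary processes have right-hand limits. This also closes a small gap in the 2014 proof, which uses such limits where they can fail to exist.

Several ingredients are taken from earlier work. Extended strategies, and the idea of tuning them to make the opponent indifferent, are due to \citet{FT85}. The stochastic framework, the strategies and the theorem are those of \citet{RS14}, whose Lemma~A.4 yields indifference in the limit case by a direct computation. We keep their standard step of writing a mixed strategy as an average of stopping times; see also \citet{TV02} and \citet[Lemma~3.1]{Steg15}. \citet[Section~3.1]{Steg18} notes that leading is the best outcome at the hitting time of the region, and he reduces equilibrium conditions to constrained stopping problems for the leader payoff. Inequality \eqref{mid} is the average of two textbook inequalities. Our contribution is its use for the tie-breaking rule and the resulting verification by two bounds.

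Other treatments of preemption that we know of concern different games or rely on the original argument. On the one hand, \citet{THK12}, \citet{Rapsch25} and \citet{CO26} obtain symmetric equilibria with other concepts of strategy. On the other hand, within the present framework, \citet{Steg15} simplifies the outcome rule for symmetric games by demanding more regular strategies, while \citet{Steg18} postulates the payoffs from preemption and refers to \citet[Proposition~3.1]{RS14} for their foundation.

Section~\ref{sec:game} recalls the game. Section~\ref{sec:eql} states the payoff bounds and the theorem, and Section~\ref{sec:exm} gives two brief examples. The proofs are in the appendix. Beyond basic measure theory they use only the optional sampling theorem.

\section{Strategies and outcomes in continuous-time stopping games}\label{sec:game}

The model is that of \citet[Section~2]{RS14}. Fix a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},P)$ with $\F_\infty:=\F$, and let $\T$ be the set of stopping times with values in $[0,\infty]$. Throughout, $\{i,j\}=\{1,2\}$. When the game is stopped, player $i$ receives $L^i$ if he alone stops, $F^i$ if $j$ alone stops, and $M^i$ if both do.

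\begin{assumption}\label{asm}
The filtration is right-continuous and complete. The processes $L^i,F^i,M^i$ are adapted, right-continuous and of class {\rm(D)}, and $F^i\ge M^i$. The payoff $M^i_\infty$ that results if nobody ever stops is integrable.
\end{assumption}

This assumption is in force from now on. We put $L^i_\infty:=F^i_\infty:=M^i_\infty$. Path properties are required only almost surely, and we suppress the exceptional null sets.

\subsection{Mixed strategies in subgames}

\begin{definition}\label{def:strat}
For $\vartheta\in\T$, a \emph{$\vartheta$-strategy} is a pair $(G,\alpha)$ of $[0,1]$-valued processes such that
\begin{enumerate}
\item $G$ is adapted, right-continuous, non-decreasing and zero before $\vartheta$;
\item the \emph{extension} $\alpha$ is progressively measurable, and right-continuous wherever its value lies in $(0,1)$;
\item $\alpha(t)>0$ implies $G(t)=1$.
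\end{enumerate}
By convention $G(0-)=0$ and $G(\infty)=\alpha(\infty)=1$.
\end{definition}

\subsection{Payoffs}

One thinks of $\alpha(t)$ as the probability of stopping in each of infinitely many instantaneous rounds at time $t$. A player who uses probability $x$ against $y$ becomes leader with probability
\[
\mu(x,y):=\frac{x(1-y)}{x+y-xy},\qquad (x,y)\in[0,1]^2\setminus\{(0,0)\}.
\]
Given $\vartheta$-strategies $(G_1,\alpha_1)$ and $(G_2,\alpha_2)$, let
\[
\htau_i:=\inf\{t\ge\vartheta:\alpha_i(t)>0\},\qquad \htau:=\htau_1\wedge\htau_2,\qquad a_i:=\alpha_i(\htau).
\]

\begin{definition}\label{def:outcome}
The probability $p_i$ that player $i$ becomes leader at $\htau$, given that nobody has stopped before, is determined by three rules.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\htau_i>\htau_j$, then $p_i=h(1-a_j)$ and $p_j=1-h$, where
\[
h:=\frac{\Delta G_i(\htau)}{1-G_i(\htau-)}\qquad(0/0:=0).
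\]
\item If $\htau_1=\htau_2$, and $a_1\vee a_2=1$ or $a_1\wedge a_2>0$, then $p_i=\mu(a_i,a_j)$.
\item If $\htau_1=\htau_2$, $a_1\vee a_2<1$ and $a_1\wedge a_2=0$, then
\[
p_i=a_i(1-a_j)+(1-a_1)(1-a_2)\,m_i,\qquad m_i:=\md\mu\bigl(\alpha_i(t),\alpha_j(t)\bigr).
\]
Here $\md=\frac12(\liminf+\limsup)$, and the limits are taken as $t\searrow\htau$ within the set $\{\alpha_1+\alpha_2>0\}$.
\end{enumerate}
\end{definition}

Multiplying $p_i$ and $1-p_1-p_2$ by $(1-G_1(\htau-))(1-G_2(\htau-))$ gives exactly the probabilities $\lambda^\vartheta_{L,i}$ and $\lambda^\vartheta_M$ of \citet[Definition~2.9]{RS14}.\footnote{Measurability of $\htau_i$ and $m_i$ belongs to setting up the model. It follows from progressive measurability of the extensions; see \citet[Chapter~IV]{DM78}. All our arguments about these quantities are pathwise.}

\begin{definition}\label{def:payoff}
The \emph{payoff} of player $i$ in the subgame at $\vartheta$ is $V^\vartheta_i:=E[\Pi_i\mid\F_\vartheta]$, where
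\begin{align*}
\Pi_i:={}&\int_{[0,\htau)}(1-G_j)L^i\,dG_i+\int_{[0,\htau)}(1-G_i)F^i\,dG_j\\
&+\sum_{s<\htau}\Delta G_1(s)\Delta G_2(s)M^i_s+\bigl(1-G_1(\htau-)\bigr)\bigl(1-G_2(\htau-)\bigr)R^i,\\
R^i:={}&p_iL^i_\htau+p_jF^i_\htau+(1-p_1-p_2)M^i_\htau .
\end{align*}
\end{definition}

\subsection{Time consistency and equilibrium}

\begin{definition}\label{def:SPE}
A family $(G^\vartheta_i,\alpha^\vartheta_i)_{\vartheta\in\T}$ of $\vartheta$-strategies is \emph{time-consistent} if its members for $\vartheta$ and $\vartheta'$ agree on $\{\vartheta=\vartheta'\}$ and if, whenever $\vartheta\le\vartheta'$,
\begin{equation}\label{TC}
G^\vartheta_i(t)=G^\vartheta_i(\vartheta'-)+\bigl(1-G^\vartheta_i(\vartheta'-)\bigr)G^{\vartheta'}_i(t)\qquad\text{for }t\ge\vartheta'
\end{equation}
and $\alpha^\vartheta_i(\sigma)=\alpha^{\vartheta'}_i(\sigma)$ for all stopping times $\sigma\ge\vartheta'$. Two such families form a \emph{subgame-perfect equilibrium} if, for every $\vartheta\in\T$, neither player $i$ can raise $V^\vartheta_i$ with positive probability by switching to another $\vartheta$-strategy.
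\end{definition}

\section{The role of payoff bounds in equilibrium}\label{sec:eql}

Suppose player $i$ stops in one of the rounds at time $t$. His expected gain over becoming follower is
\begin{equation}\label{gain}
g_t:=\bigl(1-\alpha_j(t)\bigr)L^i_t+\alpha_j(t)M^i_t-F^i_t .
\end{equation}
The following pathwise lemma contains all that we need to know about rule (c).

\begin{lemma}\label{lem:bounds}
For any two $\vartheta$-strategies the following statements hold.
\begin{enumerate}
\item $R^i$ is a convex combination of $L^i_\htau$, $F^i_\htau$ and $M^i_\htau$. Hence $R^i\le L^i_\htau\vee F^i_\htau$.
\item If $\htau=\htau_j<\infty$ and $g=0$ on some interval $[\htau,\htau+\varepsilon)$, then $R^i=F^i_\htau$.
\item If $\htau_1=\htau_2<\infty$ and $\alpha_ig\ge0$ on some interval $[\htau,\htau+\varepsilon)$, then $R^i\ge F^i_\htau$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} See appendix.

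\subsection{Subgame-perfect preemption}

Define the (random) preemption region and its hitting times by
\[
\cP:=\{t\in\R_+:L^1_t>F^1_t\text{ and }L^2_t>F^2_t\},\qquad \tP(s):=\inf\{t\ge s:t\in\cP\}.
\]
By definition and by right-continuity, respectively,
\begin{align}
s\le t\le\tP(s)\quad&\Rightarrow\quad\tP(t)=\tP(s),\label{flow}\\
t=\tP(t)\quad&\Rightarrow\quad L^1_t\ge F^1_t\text{ and }L^2_t\ge F^2_t.\label{order}
\end{align}
The strategies of Riedel and Steg are
\begin{equation}\label{strat}
G^\vartheta_i(t):=\indi{t\ge\tP(\vartheta)},\qquad\alpha^\vartheta_i(t):=\indi{t\ge\vartheta}\,\alpha^*_i(t),\qquad t\in\R_+,
\end{equation}
where
\[
\alpha^*_i(t):=\begin{cases}
\dfrac{L^j_t-F^j_t}{L^j_t-M^j_t}&\text{if }t\in\cP,\\[2.5ex]
1&\text{if }t=\tP(t),\ L^j_t=F^j_t\text{ and }\bigl(L^i_t>F^i_t\text{ or }F^j_t=M^j_t\bigr),\\[1ex]
0&\text{otherwise.}
\end{cases}
\]

\begin{theorem}[\citealp{RS14}]\label{thm:main}
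Let Assumption~\ref{asm} hold. For $i=1,2$, let $L^i$ and $F^i$ be continuous on $\R_+$, and let $L^i$ be a submartingale on $[0,\infty]$, with last element $L^i_\infty=M^i_\infty$. Then the strategies \eqref{strat} form a subgame-perfect equilibrium, with payoffs
\begin{equation}\label{value}
V^\vartheta_i=\begin{cases}
F^i_\vartheta&\text{if }\vartheta\in\cP,\\
E\bigl[L^i_{\tP(\vartheta)}\bigm|\F_\vartheta\bigr]&\text{if }\vartheta\notin\cP.
\end{cases}
\end{equation}
\end{theorem}

\noindent\emph{Proof:} See appendix.

\begin{remark}
\leavevmode
\begin{enumerate}
\item The original statement gives the payoff $F^i_\vartheta$ where $\vartheta=\tP(\vartheta)$ and $L^j_\vartheta>F^j_\vartheta$, and the conditional expectation elsewhere. This agrees with \eqref{value}: if such a $\vartheta$ is not in $\cP$, then $L^i_\vartheta=F^i_\vartheta$ by \eqref{order}.
\item The original statement does not name the time set of the submartingale. Its proof applies optional sampling at $\tP(\vartheta)$, which may be infinite, and so uses $[0,\infty]$ as we do. The terminal date cannot be left out; see Section~\ref{subsec:term}.
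\item For a subgame with $\vartheta=\tP(\vartheta)$, our proof uses neither continuity nor the submartingale property. It therefore also proves Proposition~3.1 of \citet{RS14}.
\end{enumerate}
\end{remark}

The submartingale property enters through a single inequality, which is also necessary. It is the analogue of the constrained stopping problems in \citet{Steg18}.

\begin{proposition}\label{prop:iff}
Let Assumption~\ref{asm} hold and let $L^i$ and $F^i$ be continuous on $\R_+$, $i=1,2$. The strategies \eqref{strat} have the payoffs \eqref{value}. They form a subgame-perfect equilibrium if and only if
\begin{equation}\label{wait}
L^i_\sigma\le E\bigl[L^i_{\tP(\sigma)}\bigm|\F_\sigma\bigr]\qquad\text{for all }\sigma\in\T\text{ and }i=1,2.
\end{equation}
\end{proposition}

\noindent\emph{Proof:} See appendix.

\section{Illustrative examples}\label{sec:exm}

Both examples are deterministic. Neither is used in the proofs.

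\subsection{Example: oscillating extensions}\label{subsec:osc}

Let $L^i\equiv1$ and $M^i\equiv-1$ on $\R_+$, let $M^i_\infty=1$, and put
\[
F^1_t=1-(t\wedge1),\qquad F^2_t=1-(t\wedge1)\lvert\sin(1/t)\rvert,\qquad F^2_0=1.
\]
Theorem~\ref{thm:main} applies. The region $\cP$ consists of all $t>0$ other than $t_n=1/(n\pi)$, $n\ge1$. We have $\alpha^*_1(0)=\alpha^*_2(0)=0$, so rule (c) decides the subgame at time $0$. Now $\alpha^*_1(t_n)=1$, whereas $\alpha^*_1(t)\le t/2$ on $\cP$. Thus $\alpha^*_1$ has no right-hand limit at $0$. The proof of Proposition~3.1 in \citet{RS14} takes this limit to be zero whenever $L^k=F^k>M^k$ for both players $k$, as is the case at time $0$ here. The conclusion of that proposition is unaffected, since Lemma~\ref{lem:bounds} needs no such limit.

\subsection{Sensitivity to the terminal payoff}\label{subsec:term}

Let $L^i\equiv1$, $F^i\equiv2$ and $M^i\equiv0$ on $\R_+$, with $M^i_\infty=0$. Then $L^i$ is a submartingale on $\R_+$ but not on $[0,\infty]$. As $\cP$ is empty, the strategies \eqref{strat} never stop and pay $0$. Stopping at once pays $1$, so they are not an equilibrium.

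\section{Conclusion}\label{sec:conc}

The equilibrium of Riedel and Steg can be verified without finding the outcome of a tie. It is enough that the outcome rule preserves the sign of the gain from stopping. Inside the preemption region that gain is zero. On the boundary each player obtains his leader payoff, which no deviation can exceed, and optional sampling shows that it is worth waiting for.

\appendix
\section{Appendix}

\subsection{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bounds}]
For bounded functions $X$ and $Y$, both $\liminf X+\limsup Y$ and $\limsup X+\liminf Y$ lie between $\liminf(X+Y)$ and $\limsup(X+Y)$. Averaging gives \eqref{mid}. Moreover $\md(cX+d)=c\md X+d$ for all real constants $c$ and $d$, including negative $c$.

(i) Clearly $p_1,p_2\ge0$, and $p_1+p_2\le1$ under rules (a) and (b), because $\mu(x,y)+\mu(y,x)\le1$. Under rule (c), \eqref{mid} gives $m_1+m_2\le1$, and again $p_1+p_2\le1$.

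(ii) and (iii). Put $\ell:=L^i_\htau-M^i_\htau$ and $f:=F^i_\htau-M^i_\htau$, so that
\[
R^i-F^i_\htau=p_i\ell-(1-p_j)f,\qquad g_\htau=(1-a_j)\ell-f.
\]
Where $\alpha_1+\alpha_2>0$, let $q:=\alpha_i/(\alpha_i+\alpha_j-\alpha_i\alpha_j)\in[0,1]$. Then $\mu(\alpha_i,\alpha_j)=q(1-\alpha_j)$ and $1-\mu(\alpha_j,\alpha_i)=q$. Under rule (c) we have $1-p_j=a_i+(1-a_1)(1-a_2)(1-m_j)$. As $\htau_i\ge\htau_j$, substitution gives
\begin{equation}\label{excess}
R^i-F^i_\htau=\begin{cases}
h\,g_\htau&\text{under (a)},\\
q_\htau\,g_\htau&\text{under (b)},\\
a_i\,g_\htau+(1-a_1)(1-a_2)\,z&\text{under (c)},
\end{cases}
\end{equation}
where
\[
z:=m_i\ell-(1-m_j)f=\md\bigl(q(1-\alpha_j)\ell\bigr)+\md(-qf).
\]
By right-continuity of the payoff processes, $q_t(1-\alpha_j(t))\ell-q_tf=q_tg_t+o(1)$ as $t\searrow\htau$. So \eqref{mid} yields
\[
\liminf qg\le z\le\limsup qg .
\]
In (ii), every term on the right of \eqref{excess} therefore vanishes. In (iii), rule (a) does not apply, and the other terms are non-negative because $qg$ has the sign of $\alpha_ig$.
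\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:feas} below records that the strategies are feasible and time-consistent. Fix $\vartheta\in\T$ and write $\tau:=\tP(\vartheta)$, so that $\tau=\tP(\tau)$ by \eqref{flow}. Let player $j$ follow \eqref{strat}. Then $\htau_j=\tau$ by the same lemma, and $g=0$ on $\cP\cap[\vartheta,\infty)$ by the choice of $\alpha^*_j$.

Let player $i$ use any $\vartheta$-strategy $(G,\alpha)$. Since $G^\vartheta_j$ vanishes before $\tau$,
\begin{equation}\label{Pi}
\Pi_i=\int_{[0,\tau)}L^i\,dG+\bigl(1-G(\tau-)\bigr)R^i,
\end{equation}
and the last term is zero unless $\htau=\tau$. Indeed, if $\htau=\tau$, this is Definition~\ref{def:payoff}. Otherwise $\htau=\htau_i<\tau$. Then $G(\htau)=1$ by right-continuity, and rule (a) with the roles exchanged gives $p_i=1$ and $p_j=0$, so both sides equal $\int_{[0,\htau]}L^i\,dG$.

The event $\{\vartheta\in\cP\}$ is in $\F_\vartheta$, so we may treat it and its complement separately.

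\smallskip
\emph{Step 1: on $\{\vartheta\in\cP\}$, every strategy earns $F^i_\vartheta$.}
Here $\htau=\tau=\vartheta$, and $\cP$ contains an interval $[\vartheta,\vartheta+\varepsilon)$. Hence $\Pi_i=R^i=F^i_\vartheta$ by \eqref{Pi} and Lemma~\ref{lem:bounds}(ii).

\smallskip
\emph{Step 2: no strategy earns more than $E[L^i_\tau\mid\F_\vartheta]$.}
For $u\in(0,1)$ let $\sigma_u:=\tau\wedge\inf\{t:G(t)\ge u\}$, so that
\[
\{\sigma_u\le t\}=\{\tau\le t\}\cup\{G(t)\ge u\}.
\]
This identity shows that $\sigma_u$ is a stopping time in $[\vartheta,\tau]$, jointly measurable in $(u,\omega)$. It also shows that $u\mapsto\sigma_u$ maps Lebesgue measure to $dG$ on $[0,\tau)$, with the remaining mass at $\tau$. By Lemma~\ref{lem:bounds}(i) and \eqref{order}, $R^i\le L^i_\tau$ if $\htau=\tau$. Thus \eqref{Pi} gives
\[
\Pi_i\le\int_{[0,\tau)}L^i\,dG+\bigl(1-G(\tau-)\bigr)L^i_\tau=\int_0^1L^i_{\sigma_u}\,du .
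\]
Class (D), Fatou's lemma and integrability of $M^i_\infty$ imply $\sup_{\sigma\in\T}E\lvert L^i_\sigma\rvert<\infty$, and likewise for $F^i$ and $M^i$. So $\Pi_i$ is integrable and Fubini's theorem applies. Optional sampling\footnote{If $X$ is a right-continuous submartingale on $[0,\infty]$ and $\sigma\le\tau$ are stopping times, then $X_\sigma\le E[X_\tau\mid\F_\sigma]$; see, e.g., \citet[Theorem~1.3.22]{KS91}.} gives
\begin{equation}\label{OS}
L^i_{\sigma_u}\le E\bigl[L^i_\tau\bigm|\F_{\sigma_u}\bigr].
\end{equation}
Therefore $E[\indi{A}\Pi_i]\le\int_0^1E[\indi{A}L^i_{\sigma_u}]\,du\le E[\indi{A}L^i_\tau]$ for every $A\in\F_\vartheta$.

\smallskip
\emph{Step 3: on $\{\vartheta\notin\cP\}$, the strategy \eqref{strat} earns $E[L^i_\tau\mid\F_\vartheta]$.}
Now $\htau_1=\htau_2=\tau$ and $\Pi_i=R^i\le L^i_\tau$. We show that equality holds. This is trivial if $\tau=\infty$, so let $\tau<\infty$. Then $\tau\notin\cP$, because either $\tau=\vartheta$, or $\tau$ is a limit of points of $[\vartheta,\tau)$, which lie outside $\cP$, and $\cP$ is open in $\R_+$ by continuity.

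If $L^i_\tau>F^i_\tau$, then $L^j_\tau=F^j_\tau$ by \eqref{order}. So $(a_i,a_j)=(1,0)$, and $R^i=L^i_\tau$ by rule (b).

Otherwise $L^i_\tau=F^i_\tau$. By Lemma~\ref{lem:bounds}(iii) it suffices to show $g_t\ge0$ at each $t\ge\tau$ with $\alpha^*_i(t)>0$. If $t\in\cP$, then $g_t=0$. If $t\notin\cP$, then $t=\tP(t)$ and $L^j_t=F^j_t$. Either $\alpha^*_j(t)=0$, and $g_t=L^i_t-F^i_t\ge0$ by \eqref{order}, or $\alpha^*_j(t)=1$, which now requires $F^i_t=M^i_t$ and gives $g_t=0$.

\smallskip
The three steps prove \eqref{value} and show that no deviation is profitable.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:iff}]
The preceding proof used the submartingale property only for \eqref{OS}. Steps 1 and 3 thus still give \eqref{value}. As $\tP(\sigma_u)=\tau$ by \eqref{flow}, condition \eqref{wait} implies \eqref{OS} and is sufficient. Conversely, \eqref{wait} is an equality on $\{\sigma=\tP(\sigma)\}$. On $\{\sigma<\tP(\sigma)\}$, the deviation $G=\alpha=\indi{t\ge\sigma}$ in the subgame at $\sigma$ earns $L^i_\sigma$ by \eqref{Pi}. In equilibrium this cannot exceed \eqref{value}.
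\end{proof}

\subsection{Technical results}

\begin{lemma}\label{lem:feas}
Under Assumption~\ref{asm}, \eqref{strat} defines a time-consistent family of $\vartheta$-strategies with $\htau_i=\tP(\vartheta)$.
\end{lemma}

\begin{proof}
By right-continuity, $\cP$ contains an interval $[t,t+\varepsilon)$ with each of its points $t$. Hence $\{\tP(\vartheta)<t\}$ is the union of the events $\{\vartheta\le r,\ r\in\cP\}$ over rational $r<t$. So $\tP(\vartheta)\in\T$, and $G^\vartheta_i$ satisfies Definition~\ref{def:strat}(i).

Similarly, for $t<T$ we have $t=\tP(t)$ if and only if, for every $n$, some rational $r\in(t,t+1/n)\cap[0,T]$ lies in $\cP$. Since also $\{\tP(T)=T\}\in\F_T$, the process $\indi{t=\tP(t)}$ is progressively measurable, and so is $\alpha^\vartheta_i$. On $\cP$, $\alpha^*_i$ is right-continuous with values in $(0,1]$, because $L^j>F^j\ge M^j$ there. Elsewhere it equals $0$ or $1$. This gives Definition~\ref{def:strat}(ii).

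If $\alpha^\vartheta_i(t)>0$, then $t=\tP(t)\ge\tP(\vartheta)$. This gives Definition~\ref{def:strat}(iii) and, as $\alpha^*_i>0$ on $\cP$, also $\htau_i=\tP(\vartheta)$.

Finally, let $\vartheta\le\vartheta'\le t$. If $\tP(\vartheta)<\vartheta'$, both sides of \eqref{TC} equal $1$. Otherwise $G^\vartheta_i(\vartheta'-)=0$ and $\tP(\vartheta')=\tP(\vartheta)$ by \eqref{flow}, so \eqref{TC} holds again. The other consistency requirements are immediate from \eqref{strat}.
\end{proof}

\end{document}
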